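# A SHORT PROOF OF SURE SCREENING FOR HYBRID HARD-SOFT THRESHOLDING IN LATENT CLASS ANALYSIS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hybrid hard-soft thresholding (HHS-EM) is a procedure for discarding irrelevant features before a high-dimensional latent class model is fitted. Dong, Li, Xu and Tang (2023) showed that it is consistent in the $L_1$ norm and retains every relevant feature with probability tending to one. We give a short, self-contained proof of this theorem, with the same conditions and rates. The proof rests on one inequality: up to a small additive constant, the penalized log-likelihood falls at least linearly with the $L_1$ distance from the true parameter. The only probabilistic tools are the inequalities of Hoeffding and Markov. The same argument controls a growing number of iterations and the optimal solutions of the underlying constrained problem.

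*Key words and phrases:* ADMM, Feature screening, Hard thresholding, Latent class analysis, Sure screening.

## 1. Introduction

Latent class analysis (LCA) describes a heterogeneous population as a mixture of unobserved groups, whose probabilities depend on the features of each subject. If the features far outnumber the subjects, most must be removed before the model can be fitted reliably. The basic requirement on this reduction is sure screening: with probability tending to one, no relevant feature is lost.

Guarantees of this kind were first obtained for regression. For example, Fan and Lv (2008) analyzed ranking by marginal correlation, and Fan and Song (2010) treated generalized linear models. Xu and Chen (2014) took joint effects into account through iterative hard thresholding, started from an accurate initial estimate. For an LCA, Dong et al. (2023) combined an $L_0$ constraint with an $L_1$ penalty and applied the alternating direction method of multipliers (ADMM). Their main result, Theorem 1, gives sure screening without an accurate initial estimate.

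We prove that theorem from three short observations.

1. Only the bounded coordinates of the score need an exponential inequality. All coordinates for the means and covariances are handled by one second-moment bound, which does not depend on the number of classes. No truncation or tail bound for Gaussian quadratic forms is needed.
2. The curvature condition gives a linear growth inequality on the whole parameter domain. We therefore never have to show that an estimation error lies in a cone, or pass through an $L_2$ rate.
3. Near the true coefficient vector, hard thresholding only deletes coordinates of the error. No perturbation bound for the thresholding operator is needed.

These observations have classical sources. The first uses the representation of the observed score as a conditional mean of the complete-data score (Louis (1982)). The second rearranges the Lasso argument of Bickel, Ritov and Tsybakov (2009) and Bühlmann and van de Geer (2011, Section 6.2). The local geometry in the third was used by Hesse, Luke and Neumann (2014), and the passage from an error bound to screening follows Xu and Chen (2014). For later iterations, we adapt the ADMM energy of Boyd et al. (2011, Appendix A).

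The original proof is in an online supplement that was not available to us, and we know of no other proof. The list above thus describes what our argument does without, and is not a line-by-line comparison. We use no result of Dong et al. (2023).

Section 2 recalls the model and the procedure, Section 3 states the results, and Section 4 comments on their scope. The proofs are in the Supplementary Material below. Its Section S1 contains the entire proof of the main theorem.

## 2. HHS-EM feature screening

### 2.1 Model setup and notation

Given features $x_1,\ldots,x_n\in\mathbb R^p$, the responses $y_1,\ldots,y_n\in\mathbb R^e$ are independent, with $e$ fixed. The density of $y_i$ is

$$
\sum_{m=1}^Q\pi_{im}\,\phi(y;\mu_m,\Sigma_m),\qquad 
\pi_{im}=\frac{\exp(x_i^\top\beta_m)}{\sum_{k=1}^Q\exp(x_i^\top\beta_k)},
$$

where $\phi$ is the normal density, $\beta_Q=0$, and $\mu_{11}<\cdots<\mu_{Q1}$.

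Stack $\beta_1,\ldots,\beta_{Q-1}$ into a vector $\beta$. Let $\psi_m$ list the entries of $\mu_m$ and the distinct entries of $\Sigma_m$, and put $\psi=(\psi_1,\ldots,\psi_Q)$ and $\Theta=(\beta,\psi)$. The log-likelihood is $\ell_n(\Theta)$, with gradient $\dot\ell_n$ and Hessian $\Xi_n$.

Stars mark true values. The support of $\beta^*$ is $s^*$, and $q=|s^*|$. Because $\beta$ is stacked, an inclusion $s^*\subset\hat s$ means inclusion for every class. Let $S$ consist of $s^*$ and all coordinates of $\psi$, so that
$$d=|S|=q+Qe(e+3)/2.$$

### 2.2 Feature screening in an LCA

For a screening size $\kappa$, the hybrid problem is to maximize

$$
\ell_{n;\lambda}(\Theta)=\ell_n(\Theta)-n\lambda\|\beta\|_1
\quad\text{subject to}\quad\|\beta\|_0\le\kappa. \tag{2.1}
$$

The ADMM recursion for this problem, equation (2.7) of Dong et al. (2023), is

$$
\begin{cases}
\Theta^{(t+1)}\in\arg\max_{\Theta}\big\{\ell_{n;\lambda}(\Theta)-\tfrac12\rho^{(t)}\|\beta-\theta^{(t)}+u^{(t)}\|_2^2\big\},\\[2pt]
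\theta^{(t+1)}=H(\beta^{(t+1)}+u^{(t)};\kappa),\\[2pt]
u^{(t+1)}=u^{(t)}+\beta^{(t+1)}-\theta^{(t+1)}.
\end{cases} \tag{2.2}
$$

Here $\rho^{(t)}>0$. In their Algorithm 1, each iteration either leaves this parameter unchanged or multiplies it by $1+\varepsilon$, for a fixed $\varepsilon>0$.

As defined there, $H(\gamma;\kappa)$ keeps the entries of $\gamma$ whose modulus exceeds the $\kappa$th largest modulus, and sets the others to zero. The usual version keeps exactly $\kappa$ entries of largest modulus, with ties broken arbitrarily. Theorems 1 and 2 hold for both versions.

## 3. Theoretical properties

We work under the conditions of Dong et al. (2023).

**(C1)** $\log p=O(n^\tau)$, with $0\le\tau<1$.

**(C2)** $Q=O(n^\zeta)$, with $0<\zeta<1$.

**(C3)** For positive constants $\gamma_1,\gamma_2,\tau_1,\tau_2,\alpha$,
$$
\min_{j\in s^*}|\beta_j^*|\ge\gamma_1n^{-\tau_1},\qquad q<\kappa\le\gamma_2n^{\tau_2},\qquad\lambda\asymp n^{-\alpha},
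$$
$$
\tau_1+\max(\tau_2,\zeta)<\alpha<(1-\tau)/2.
$$

**(C4)** $\max_{i,j}|x_{ij}|\le c_0$, for a constant $c_0$.

**(C5)** On a given domain $D$, the matrix $\Xi_n$ is non-positive definite and, for a constant $c_1>0$,
$$
\ell_n(\Theta^*)+\dot\ell_n(\Theta^*)^\top\Delta-\ell_n(\Theta^*+\Delta)\ge c_1n\|\Delta_S\|_2^2 \tag{3.1}
$$
whenever $\Theta^*+\Delta\in D$ and $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$.

**(C6)** For constants $c_\mu,c_\Sigma$ and every $m$, we have $\|\mu_m^*\|_\infty\le c_\mu$, and the eigenvalues of $\Sigma_m^*$ lie in $[c_\Sigma^{-1},c_\Sigma]$.

Two conventions should be made explicit. First, Dong et al. write $\lambda=O(n^{-\alpha})$ for the exact order, as the discussion after their Theorem 1 shows. Second, a normal mixture likelihood is unbounded, so the maxima in (2.1) and (2.2) are taken over $D$. We understand $D$ to be a closed convex set of admissible parameters containing $\Theta^*$. A maximizer interior to $D$ is a local maximizer of the unrestricted objective. It suffices that (C5) holds with probability tending to one.

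Our bounds are expressed through

$$
\eta_n=\frac{5\lambda d}{c_1}=O(n^{-\tau_1-\nu}),\qquad \nu=\alpha-\tau_1-\max(\tau_2,\zeta)>0. \tag{3.2}
$$

**Theorem 1.** (Sure screening; Dong et al. (2023)). *Assume (C1)–(C6), and let*
$$
\rho^{(0)}\|\beta^*-\theta^{(0)}+u^{(0)}\|_\infty\le n\lambda/4,\qquad\|u^{(0)}\|_1=o(n^{-\tau_1}).
$$
*Then (2.2) has optimal solutions $\hat\Theta$ and $\hat\theta$ such that*
$$
\|\hat\Theta-\Theta^*\|_1=o_p(n^{-\tau_1}),\qquad\|\hat\theta-\beta^*\|_1=o_p(n^{-\tau_1}),
$$
*and the support $\hat s$ of $\hat\theta$ satisfies $\Pr(s^*\subset\hat s)\to1$.*

The proof shows that one update already achieves this, for every choice of maximizer. The next theorem shows that the conclusion persists as the iteration continues.

**Theorem 2.** (Later iterations). *Assume the conditions of Theorem 1, and let $T_n=o(n^\nu)$. With probability tending to one, the following hold simultaneously for $1\le t\le T_n$.*

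*(a) For any positive $\rho^{(1)},\rho^{(2)},\ldots$, the support of $\theta^{(t)}$ contains $s^*$, and*
$$\|\theta^{(t)}-\beta^*\|_2\le\|u^{(0)}\|_1+t\eta_n.$$

*(b) If $\rho^{(t)}$ is nondecreasing, then*
$$
\|\Theta^{(t)}-\Theta^*\|_1+\|\theta^{(t)}-\beta^*\|_1
\le\frac{\rho^{(t-1)}}{\rho^{(0)}}\Big\{(t+1)\eta_n+\|u^{(0)}\|_1+\frac{8\rho^{(0)}}{n\lambda}\|u^{(0)}\|_2^2\Big\}.
$$

The expression in braces is $o(n^{-\tau_1})$ provided that

$$
\rho^{(0)}\|u^{(0)}\|_\infty=O(n\lambda). \tag{3.3}
$$

This follows from the hypotheses of Theorem 1 when $u^{(0)}=0$, or more generally when $\theta^{(0)}$ and $u^{(0)}$ have disjoint supports. Indeed, (C3) gives $|u_j^{(0)}|\le|\beta_j^*+u_j^{(0)}|$ for all $j$ once $n$ is large.

Under (3.3), all conclusions of Theorem 1 hold at every fixed iteration with the schedule of Algorithm 1, and uniformly over $o(n^\nu)$ iterations with constant $\rho$. This covers the output of the stopping rule $\|\theta^{(t)}-\theta^{(t-1)}\|_2<10^{-3}$ used by Dong et al., since by (a) the rule is met by $t=2$ with probability tending to one.

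Some restriction like (3.3) is unavoidable for such a statement. Section S4 shows that the hypotheses of Theorem 1 alone do not give the $L_1$ rate at every iteration.

The words "optimal solutions" may also be understood as the solutions of (2.1), which the recursion is designed to find, or as its limit. The same inequality applies to these.

**Proposition 1.** *Assume the conditions of Theorem 1, and use the usual version of $H$. With probability tending to one, problem (2.1) has an optimal solution. Moreover, $\|\hat\Theta-\Theta^*\|_1\le\eta_n$ and the support of $\hat\theta=\hat\beta$ contains $s^*$ in each of the following cases.*

*(a) $\hat\Theta$ is any optimal solution of (2.1). If $D$ contains the $L_1$ ball of radius $\eta_n$ about $\Theta^*$, this solution also gives a fixed point of (2.2) for every sufficiently large $\rho$.*

*(b) $(\hat\Theta,\hat\theta,\hat u)$ is the limit of a convergent run of (2.2), with constant $\rho$ and $\theta^{(0)}=u^{(0)}=0$.*

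## 4. Conclusion

Sure screening for the HHS-EM follows from a bound on the score at the true parameter, linear growth of the penalized loss, and the fact that thresholding near the truth only removes error. Everything after the score bound is deterministic.

Like the original theorem, our results concern exact maximization in (2.2), and they take (C5) as an assumption. We do not prove that the recursion converges, and we treat its limit only in the setting of Proposition 1(b).

## Supplementary Material

### S1. Proof of Theorem 1

**Lemma 1.** $\Pr\{\|\dot\ell_n(\Theta^*)\|_\infty\le n\lambda/8\}\to1$.

*Proof.* Evaluate everything at $\Theta^*$, and write $\phi_m=\phi(\cdot\,;\mu_m,\Sigma_m)$ and $g_m=\partial\log\phi_m/\partial\psi_m$. In terms of the posterior weights $\delta_{im}=\pi_{im}\phi_m(y_i)/\sum_k\pi_{ik}\phi_k(y_i)\in[0,1]$,
$$
\frac{\partial\ell_n}{\partial\beta_{mj}}=\sum_ix_{ij}(\delta_{im}-\pi_{im}),\qquad
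\frac{\partial\ell_n}{\partial\psi_m}=\sum_i\delta_{im}g_m(y_i).
$$
Since $\mathrm E\{\delta_{im}f(y_i)\}=\pi_{im}\int f\phi_m$, both sums have independent terms with mean zero.

Each term of the first sum lies in an interval of length $c_0$. For such sums, Hoeffding's (1963) inequality bounds the probability of exceeding $a$ in modulus by $2\exp\{-2a^2/(nc_0^2)\}$.

For the second sum, put $v=\Sigma_m^{-1}(y-\mu_m)$, which is $\mathcal N(0,\Sigma_m^{-1})$ under $\phi_m$. The entries of $g_m$ are $v_k$ and $v_kv_l-\mathrm E(v_kv_l)$, the latter halved when $k=l$. By (C6), $\int\|g_m\|_2^2\phi_m\le K$ for a constant $K$. Using $\delta_{im}^2\le\delta_{im}$, we get
$$
\mathrm E\|\partial\ell_n/\partial\psi\|_2^2\le\sum_i\sum_m\pi_{im}K=nK.
$$

A union bound for $\beta$ and Markov's inequality for $\psi$ now give
$$
\Pr\{\|\dot\ell_n(\Theta^*)\|_\infty>n\lambda/8\}\le2pQ\exp\Big(-\frac{n\lambda^2}{32c_0^2}\Big)+\frac{64K}{n\lambda^2}.
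$$
This tends to zero by (C1) and (C2), because $n\lambda^2\asymp n^{1-2\alpha}$ and $1-2\alpha>\tau\ge0$. ∎

From here through Section S3, we work on the event where the bound of Lemma 1 and (C5) both hold. Define
$$
G(\Theta)=\frac{8}{n\lambda}\{\ell_{n;\lambda}(\Theta^*)-\ell_{n;\lambda}(\Theta)\}.
$$
This function is continuous and convex on $D$, and $G(\Theta^*)=0$.

**Lemma 2.** *For every $\Theta\in D$, $\;G(\Theta)\ge3\|\Theta-\Theta^*\|_1-\eta_n$.*

*Proof.* Let $\Delta=\Theta-\Theta^*$, $A=\|\Delta_S\|_1$ and $B=\|\Delta_{S^c}\|_1$. Write $nR$ for the left side of (3.1), so that $R\ge0$ by concavity. The score bound and the inequality $\|\beta\|_1-\|\beta^*\|_1\ge B-A$ give
$$
G(\Theta)\ge\frac{8R}{\lambda}-(A+B)+8(B-A)=3(A+B)+\Big\{\frac{8R}{\lambda}+4(B-3A)\Big\}.
$$
If $B>3A$, the term in braces is nonnegative. Otherwise (3.1) and the Cauchy–Schwarz inequality give $R\ge c_1A^2/d$, so that term is at least
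$$
\frac{8c_1A^2}{\lambda d}-12A\ge-\frac{9\lambda d}{2c_1}\ge-\eta_n.\qquad∎
$$

**Lemma 3.** *Let $\|z\|_\infty<h_n:=\gamma_1n^{-\tau_1}/2$, and put $\theta=H(\beta^*+z;\kappa)$ and $u=\beta^*+z-\theta$. Then the support of $\theta$ contains $s^*$, and the two terms of $z=(\theta-\beta^*)+u$ have disjoint supports.*

*Proof.* The $q$ entries of $\beta^*+z$ indexed by $s^*$ exceed $h_n$ in modulus, and all others are below $h_n$. As $q<\kappa$, the former are kept. At a kept coordinate $u_j=0$, and at a discarded one $\theta_j=\beta_j^*=0$. ∎

*Proof of Theorem 1.* Put $r_t=8\rho^{(t)}/(n\lambda)$ and $w^{(t)}=\theta^{(t)}-u^{(t)}-\beta^*$. For $t\ge1$, put
$$
\Delta^{(t)}=\Theta^{(t)}-\Theta^*,\qquad b^{(t)}=\beta^{(t)}-\beta^*,\qquad z^{(t)}=b^{(t)}+u^{(t-1)}.
$$
The first line of (2.2) minimizes $G(\Theta)+\tfrac12r_t\|\beta-\beta^*-w^{(t)}\|_2^2$ over $D$. By Lemma 2, this function has compact sublevel sets, so a minimizer exists.

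Compare a minimizer with the point $\Theta^*+a\Delta^{(t+1)}$, $0<a<1$, at which $G$ is at most $aG(\Theta^{(t+1)})$ by convexity. Dividing the resulting inequality by $1-a$, letting $a\uparrow1$ and applying Lemma 2, we obtain

$$
3\|\Delta^{(t+1)}\|_1-\eta_n\le G(\Theta^{(t+1)})\le r_t\langle w^{(t)}-b^{(t+1)},\,b^{(t+1)}\rangle. \tag{S.1}
$$

The hypothesis on the initial values says that $r_0\|w^{(0)}\|_\infty\le2$. Hence $r_0\langle w^{(0)},b^{(1)}\rangle\le2\|\Delta^{(1)}\|_1$, and (S.1) yields

$$
\|\Delta^{(1)}\|_1+r_0\|b^{(1)}\|_2^2\le\eta_n. \tag{S.2}
$$

By (3.2), both $\|\Delta^{(1)}\|_1$ and $\|z^{(1)}\|_1\le\eta_n+\|u^{(0)}\|_1$ are $o(n^{-\tau_1})$. For large $n$, Lemma 3 therefore applies to $z^{(1)}$. It shows that the support of $\theta^{(1)}$ contains $s^*$, and that $\|\theta^{(1)}-\beta^*\|_1\le\|z^{(1)}\|_1$. Our event has probability tending to one, so $\hat\Theta=\Theta^{(1)}$ and $\hat\theta=\theta^{(1)}$ have all the stated properties. ∎

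### S2. Proof of Theorem 2

(a) Take $n$ so large that $\|u^{(0)}\|_1+T_n\eta_n<h_n$. By Lemma 3, it suffices to show that $\|z^{(t)}\|_2\le\|u^{(0)}\|_1+t\eta_n$ for $t\le T_n$. The case $t=1$ was proved above.

Assume the bound at $t$, and write $v=\theta^{(t)}-\beta^*$, $u=u^{(t)}$ and $b=b^{(t+1)}$. Then $w^{(t)}=v-u$ and $z^{(t+1)}=u+b$, while $\|v\|_2^2+\|u\|_2^2=\|z^{(t)}\|_2^2$ by Lemma 3. The identity
$$
2\langle v-u-b,b\rangle=\|v\|_2^2+\|u\|_2^2-\|u+b\|_2^2-\|v-b\|_2^2
$$
and (S.1) give

$$
3\|\Delta^{(t+1)}\|_1+\tfrac12r_t\|z^{(t+1)}\|_2^2\le\eta_n+\tfrac12r_t\|z^{(t)}\|_2^2. \tag{S.3}
$$

Thus either $\|z^{(t+1)}\|_2\le\|z^{(t)}\|_2$ or $\|\Delta^{(t+1)}\|_1\le\eta_n$. In the second case,
$$\|z^{(t+1)}\|_2\le\|u\|_2+\|b\|_2\le\|z^{(t)}\|_2+\eta_n.$$
The bound at $t+1$ follows in both cases.

(b) Let
$$
V_t=\|\Delta^{(t)}\|_1+\|z^{(t)}\|_1+\tfrac12r_{t-1}\|z^{(t)}\|_2^2.
$$
By Lemma 3, $V_t$ bounds the left side of the claim, and $\|z^{(t+1)}\|_1\le\|z^{(t)}\|_1+\|\Delta^{(t+1)}\|_1$. Combining this with (S.3) gives $V_{t+1}\le(r_t/r_{t-1})V_t+\eta_n$. Dividing by $r_t\ge r_0$ and summing, we get
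$$
V_t\le(r_{t-1}/r_0)\{V_1+(t-1)\eta_n\}.
$$
Finally, (S.2) and $\tfrac12\|z^{(1)}\|_2^2\le\|b^{(1)}\|_2^2+\|u^{(0)}\|_2^2$ give $V_1\le2\eta_n+\|u^{(0)}\|_1+r_0\|u^{(0)}\|_2^2$. ∎

### S3. Proof of Proposition 1

In both cases, screening follows from the error bound, because $\eta_n<\gamma_1n^{-\tau_1}$ for large $n$.

(a) The feasible set is closed and contains $\Theta^*$. By Lemma 2, $G$ attains its minimum on this set. Any minimizer has $G(\hat\Theta)\le0$, so $\|\hat\Theta-\Theta^*\|_1\le\eta_n/3$.

Under the additional assumption, $\hat\Theta$ is interior to $D$. If $\|\hat\beta\|_0<\kappa$, each coordinate can be varied on its own without violating the constraint. The first-order conditions for $\ell_{n;\lambda}$ then hold in every coordinate, and we set $\hat u=0$.

If $\|\hat\beta\|_0=\kappa$, these conditions hold for $\psi$ and on the support of $\hat\beta$. We set $\hat u_j=0$ on that support, and $\hat u_j=\rho^{-1}\partial\ell_n(\hat\Theta)/\partial\beta_j$ elsewhere.

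In either case, $\hat\Theta$ satisfies all first-order conditions of the concave problem in (2.2) with inputs $(\hat\beta,\hat u)$, and so solves it. Also, $H(\hat\beta+\hat u;\kappa)=\hat\beta$ for large $\rho$. Hence $(\hat\Theta,\hat\beta,\hat u)$ is a fixed point.

(b) Here $r_t=r_0$, and the initial condition reads $r_0\|\beta^*\|_\infty\le2$. For $t\ge1$, we have $\langle u^{(t)},\theta^{(t)}\rangle=0$. Since $\kappa>q$, thresholding keeps at least as many coordinates outside $s^*$ as it discards inside $s^*$. Every kept entry is at least as large in modulus as every discarded one, so $\|u^{(t)}_{s^*}\|_1\le\|\theta^{(t)}-\beta^*\|_1$.

Both relations pass to the limit, and the last line of (2.2) forces $\hat\beta=\hat\theta$. Letting $t\to\infty$ in (S.1) gives
$$
3\|\hat\Theta-\Theta^*\|_1-\eta_n\le r_0\langle\hat u,\beta^*\rangle\le2\|\hat u_{s^*}\|_1\le2\|\hat\Theta-\Theta^*\|_1.\qquad∎
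$$

### S4. An example concerning condition (3.3)

This example is not used in any proof above. Take $Q=2$, $e=1$, $\kappa=3$ and $\lambda=n^{-\alpha}$, with admissible exponents and $\tau>0$. Fix $\psi^*$ with distinct means. For a large fixed odd $N$, let
$$
x_i=\big(1,\xi_{i1},\ldots,\xi_{iN},\operatorname{sign}\textstyle\sum_k\xi_{ik}\big)^\top,\qquad\beta^*=(1,0,\ldots,0)^\top,
$$
where the $\xi_{ik}$ are independent symmetric signs.

The last $N+1$ features are centered and independent of $y_i$. Their covariance matrix $\Gamma$ is the identity, except that the off-diagonal entries of its last row and column equal $c=N^{-1}\mathrm E|\sum_k\xi_{1k}|$. As $\sqrt Nc\to\sqrt{2/\pi}$, we may assume $0.7<\sqrt Nc<0.9$. The eigenvalues $1$ and $1\pm\sqrt Nc$ of $\Gamma$ then exceed $0.1$.

Let $J$ be the positive definite Fisher information of the two-component normal mixture for the intercept and $\psi$, with intercept entry $J_{11}$. By the uniform law of large numbers, $-\Xi_n/n$ converges uniformly near $\Theta^*$ to a continuous limit. At $\Theta^*$, this limit is block diagonal with blocks $J$ and $J_{11}\Gamma$. Hence, with probability tending to one, $\ell_n/n$ is strongly concave on a small ball $D$ about $\Theta^*$, and (C5) holds with $c_1$ independent of $N$.

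Let $\iota$ denote the unit vector of the last feature, and set
$$
a_n=N^{-1/2}n^{-\tau_1},\qquad u^{(0)}=a_n\iota,\qquad\theta^{(0)}=\beta^*+u^{(0)},\qquad\rho^{(t)}\equiv nJ_{11}.
$$
Then $w^{(0)}=0$, and (S.2) gives $\Delta^{(1)}=O_p(\lambda)=o_p(a_n)$. Thresholding therefore keeps the first and last coordinates, and $w^{(1)}=a_n\{\iota+o_p(1)\}$.

Strong concavity and comparison with $\Theta^*$ give $\Delta^{(2)}=O_p(a_n)$. In the first-order conditions for $\Theta^{(2)}$, divided by $n$, the score at $\Theta^*$ and the $L_1$ penalty contribute $O_p(\lambda)$. The last $N+1$ coordinates of $b^{(2)}$ are therefore
$$a_n\{(I+\Gamma)^{-1}\iota+o_p(1)\}.$$
The first $N$ entries of $(I+\Gamma)^{-1}\iota$ equal $-c/(4-Nc^2)$, so
$$
\Pr\{\|\Theta^{(2)}-\Theta^*\|_1>n^{-\tau_1}/6\}\to1.
$$

This holds for every large fixed odd $N$, and hence also when $N=N_n\to\infty$ sufficiently slowly. Then $\|u^{(0)}\|_1=o(n^{-\tau_1})$, so all hypotheses of Theorem 1 hold, yet the second iterate does not attain the $L_1$ rate.
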